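# A short analysis of the Potra–Stoer interior point methods for sufficient LCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elementary proof is given of the convergence theorems of Potra and Stoer for their $m$th order infeasible interior point methods on solvable sufficient linear complementarity problems. With their rule for enlarging the neighborhood, the iterates converge with Q-order at least $(m+1)/2$ for $m\ge2$. The variant intended for problems with a strictly complementary solution has Q-order at least $m+1$ on such problems. Their iteration bounds are recovered for feasible, almost feasible, and large starting points. In the almost feasible case the constant necessarily depends on a lower bound for the initial complementarity gap. All these results follow from one inequality for the steplength and two estimates of a truncation error. The analyticity theory of weighted central paths is replaced by the fact that a bounded rational function has no pole.

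**Key words.** linear complementarity, sufficient matrix, interior point, large neighborhood, superlinear convergence

**AMS subject classifications.** 90C51, 90C33, 65K05

## 1. Introduction

The predictor-corrector method of Mizuno, Todd, and Ye [7] is the prototype of an interior point method that is both polynomial and superlinearly convergent. On a monotone linear complementarity problem (LCP) it converges quadratically if there is a strictly complementary solution [20]. Monteiro and Wright [9] showed that a broad family of first order methods cannot do without this hypothesis. Sturm [18] and Stoer, Wechs, and Mizuno [17] obtained superlinear convergence for degenerate problems by using higher derivatives of weighted central paths. Zhao and Sun [21] gave a unified local analysis of a family of such methods.

Building on [11, 14], Potra and Stoer [12] constructed methods for sufficient LCPs that work in a large neighborhood, accept infeasible starting points, and need one factorization and $m$ backsolves per iteration. Their main result has three parts: global convergence [12, Theorem 3.8], high Q-order [12, Theorem 3.10], and polynomial complexity [12, Theorem 3.12 and Corollary 3.13].

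Their proof controls the steplength through three auxiliary functions, with case distinctions on the order of the method. Its deepest ingredient is quoted from Stoer and Wechs [15, 16]: after reparametrization, the weighted infeasible central paths extend analytically to their end points, jointly in the path parameter and the weights. Further results are taken from [10] and [11].

Both the local and the global questions are still studied. For semidefinite optimization, Mohammad-Nezhad, Sampourmahani, and Terlaky [8] obtain analytic reparametrizations from real algebraic geometry, and high Q-order under an additional uniform regularity condition. Ma, Végh, and Vladu [6] reduce the dependence on the handicap for a different algorithm.

In this paper we prove all three parts for the unchanged algorithm of [12]. The simplification comes from the following observations.

1. The steplength rule enters the rate estimates only through the inequality $c_0\alpha_k\tau_{k+1}\le\|E(\theta_k)\|_\infty$ of Lemma 3.2. Here $\alpha_k$ is the enlargement of the neighborhood, $\tau_{k+1}$ is the new path parameter, and $E$ is a truncation error. An estimate of $E$ for short steps gives the complexity, and an estimate for small $\tau$ gives the Q-order.
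2. The second estimate needs only $m$ derivatives of the polynomial that the algorithm computes. We rescale the variables by powers of the path parameter, an idea from the analyticity proofs [15, 16], and express the rescaled constraints through an orthogonal projector. The projector is a bounded rational function, so its derivatives are bounded. We never need the existence, convergence, or analyticity of a central path.
3. The quality of the starting point can be measured by one number, so a single calculation covers all starting points.

We use the standard characterization of sufficiency by the $P_*(\kappa)$ inequality. The only other result we quote is Hoffman's error bound for linear systems. Lemmas 2.1, 3.3, and 3.6 are known estimates, and their short proofs are included.

Section 2 describes the problem. Section 3 presents and analyzes the algorithm, and section 4 contains concluding remarks.

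**Conventions.** Products, quotients, powers, and inequalities of vectors are componentwise, and $e$ is the vector of ones. We write $z=\lceil x,s\rfloor$ and $w=\lceil u,v\rfloor$ for concatenations of two vectors of $\mathbb R^n$, and we put
$$\mu(z)=x^Ts/n,\qquad \langle z,z'\rangle=x^Ts'+s^Tx'.$$
Unless stated otherwise, constants hidden in $\mathcal O(\cdot)$ depend only on the parameters $\beta_*,\beta_0,\gamma,\nu$ introduced below. In particular they do not depend on $m$, $n$, or $\kappa$.

## 2. The sufficient horizontal LCP

Let $Q,R\in\mathbb R^{n\times n}$, $A=[Q\ R]$, and $b\in\mathbb R^n$. The horizontal LCP (HLCP) asks for $z=\lceil x,s\rfloor$ with
$$xs=0,\qquad Az=b,\qquad z\ge0. \tag{2.1}$$
Sufficiency was introduced in [2]. By [1, 19], the HLCP is sufficient exactly when $A$ has, for some $\kappa\ge0$, the $P_*(\kappa)$ property
$$A\lceil u,v\rfloor=0\quad\Longrightarrow\quad u^Tv\ge-4\kappa\sum_{i=1}^n\max\{u_iv_i,0\}. \tag{2.2}$$
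The least such $\kappa$ is the handicap. *Throughout the paper we assume that (2.2) holds and that the solution set $\mathcal F^*$ of (2.1) is nonempty.*

Let $\mathcal B$ be the set of indices $i$ with $x_i^*>0$ for some solution, and $\mathcal N$ the set of those with $s_i^*>0$ for some solution. Let $\mathcal J$ contain the remaining indices. A solution with $x^*_{\mathcal B}>0$ and $s^*_{\mathcal N}>0$ is a *maximal complementarity solution*. The problem is *nondegenerate* if some solution has $x^*+s^*>0$, in which case $\mathcal J=\emptyset$.

For $z>0$ define the norm
$$\|w\|_z^2=\|Du\|_2^2+\|D^{-1}v\|_2^2,\qquad D=\operatorname{diag}\big(\sqrt{s/x}\,\big).$$
The following estimate is standard; compare [5] and [12, Lemma 3.3].

**Lemma 2.1.** *If $z>0$ and $Aw=A\tilde w$, then*
$$\|w\|_z\le\sqrt{1+2\kappa}\,\Big(\big\|(xs)^{-1/2}(su+xv)\big\|_2+3\|\tilde w\|_z\Big).$$
*In particular, the linear map $w\mapsto\lceil su+xv,Aw\rfloor$ is invertible, and $A$ has rank $n$.*

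*Proof.* Put $a=Du+D^{-1}v=(xs)^{-1/2}(su+xv)$. If $Aw=0$, then (2.2) and $4u_iv_i\le a_i^2$ give
$$\|w\|_z^2=\|a\|_2^2-2u^Tv\le(1+2\kappa)\|a\|_2^2 .$$
This proves invertibility. In general, apply this inequality to $w-\tilde w$. Then use the triangle inequality and $\|D\tilde u+D^{-1}\tilde v\|_2\le\sqrt2\|\tilde w\|_z$. ∎

## 3. Analysis of the $m$th order methods

### 3.1. The algorithm

Fix $0<\beta_*<\beta_0<1$, $0<\gamma<1$, and $\vartheta\in\{0,1\}$. Put $p=1+\vartheta$ and fix an integer $m\ge p$. Let $(\alpha_k)$ be positive numbers with
$$\sum_{k=0}^\infty\alpha_k\le\beta_0-\beta_*. \tag{3.1}$$
The iterates lie in the neighborhoods $\mathcal D(\beta)=\{z>0: xs\ge\beta\mu(z)e\}$.

An iteration starts from a point $z\in\mathcal D(\beta)$ with $\mu=\mu(z)$, a path parameter $\tau>0$, and a centering parameter $\sigma\ge0$. Define the polynomials
$$\rho(\theta)=(1-\theta)^p=\sum_i\rho_i\theta^i,\qquad \lambda(\theta)=\sigma\tau(1-\rho(\theta)),$$
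$$g(\theta)=\rho(\theta)\big[(1-\lambda(\theta))\,xs+\lambda(\theta)\,\tau e\big]=\sum_i\theta^ig^i .$$
The vector $g(\theta)$ is the target for the complementarity products. The search curve is $z(\theta)=z+\sum_{i=1}^m\theta^iw^i$, where the $w^i=\lceil u^i,v^i\rfloor$ solve
$$su^i+xv^i=g^i-\sum_{j=1}^{i-1}u^jv^{i-j},\qquad Aw^i=\rho_i(Az-b). \tag{3.2}$$
These are the systems (3.7) of [12]. To see this, write $g=\rho\,xs+\sigma\tau\rho(1-\rho)(\tau e-xs)$. The factor $\rho(1-\rho)$ equals $\theta-\theta^2$ for $p=1$ and $2\theta-5\theta^2+4\theta^3-\theta^4$ for $p=2$.

From (3.2) and $m\ge p$ we get
$$Az(\theta)-b=\rho(\theta)(Az-b), \tag{3.3}$$
$$E(\theta):=x(\theta)s(\theta)-g(\theta)=\sum_{\substack{1\le i,j\le m\\ i+j>m}}\theta^{i+j}u^iv^j-\sum_{i>m}\theta^ig^i. \tag{3.4}$$

Given $\alpha>0$, put $\beta_+=\beta-\alpha$. We call $\theta\in[0,1)$ *acceptable* if $z(\theta)\in\mathcal D(\beta_+)$ and
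$$\frac{\mu(z(\theta))}{\rho(\theta)\mu}\in
\begin{cases}[\gamma^{\beta_0-\beta_+},\ \gamma^{-\alpha}]&\text{if }\tau\le\mu,\\[2pt] [\gamma^{\alpha},\ \gamma^{\beta_+-\beta_0}]&\text{if }\tau>\mu.\end{cases} \tag{3.5}$$

**Algorithm** (Potra and Stoer). Given $z^0\in\mathcal D(\beta_0)$, set $\tau_0=\mu(z^0)$. For $k=0,1,\dots$:

1. Set $(z,\tau,\alpha,\beta)=(z^k,\tau_k,\alpha_k,\beta_k)$ and choose $0\le\sigma\le\min\{1,\gamma^{\beta_0-\beta_*}/\tau_0\}$.
2. Solve (3.2) for $i=1,\dots,m$.
3. Let $\theta_k$ be the supremum of those $\hat\theta$ for which every $\theta\in[0,\hat\theta]$ is acceptable.
4. Set $z^{k+1}=z(\theta_k)$, $\tau_{k+1}=\rho(\theta_k)\tau_k$, and $\beta_{k+1}=\beta_+$.

If $\theta_k=1$, then $z(1)\in\mathcal F^*$ by (3.3), (3.5), and continuity, and the algorithm stops. We assume from now on that this does not occur. The iteration bounds below also cover terminating runs, since the proof of a bound $K$ involves only the first $K$ steps.

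Write $\mu_k=\mu(z^k)$ and $r^k=Az^k-b$. We drop the index $k$ when discussing a single iteration.

**Theorem 3.1.** *The algorithm is well defined, and for all $k$*
$$z^k\in\mathcal D(\beta_k),\qquad r^k=\frac{\tau_k}{\tau_0}r^0,\qquad \gamma^{\beta_0-\beta_k}\le\frac{\mu_k}{\tau_k}\le\gamma^{\beta_k-\beta_0}. \tag{3.6}$$

*Proof.* The relations hold for $k=0$. Suppose they hold for $k$. The directions exist by Lemma 2.1, and $\theta=0$ is acceptable. By continuity, $z^{k+1}\ge0$, (3.5) holds at $\theta_k<1$, and $x^{k+1}s^{k+1}\ge\beta_+\mu_{k+1}e>0$. Hence $z^{k+1}\in\mathcal D(\beta_+)$. The second relation follows from (3.3). For the third, multiply (3.5) by $\mu/\tau$, which lies in $[1,\gamma^{\beta-\beta_0}]$ in the first case and in $[\gamma^{\beta_0-\beta},1]$ in the second. ∎

In particular, every iteration satisfies
$$\gamma\tau\le\mu\le\tau/\gamma,\qquad xs\ge\beta_*\gamma\tau e,\qquad 0\le\sigma\tau\le1. \tag{3.7}$$

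### 3.2. Technical results

The first lemma says that a step can end only where the truncation error is large.

**Lemma 3.2.** *With $c_0=\gamma(1-\gamma)/2$, every iteration satisfies*
$$c_0\,\alpha_k\,\tau_{k+1}\le\|E(\theta_k)\|_\infty .$$

*Proof.* Suppose not. Then all $\theta\in[0,1)$ close enough to $\theta_k$ satisfy $z(\theta)>0$ and $\|E(\theta)\|_\infty\le c_0\alpha\rho(\theta)\tau$. We show that each such $\theta$ is acceptable, which contradicts the definition of $\theta_k$.

Let $\bar g=\rho\,[(1-\lambda)\mu+\lambda\tau]$ be the mean of the components of $g(\theta)$. Since $0\le\lambda\le1$, we have $g(\theta)\ge\beta\bar ge$ and $\bar g\ge\gamma\rho\tau$. Put $\delta=(1-\gamma)\alpha/2$. Then $\|E(\theta)\|_\infty\le\delta\bar g$, so
$$x(\theta)s(\theta)\ge(\beta-\delta)\bar ge,\qquad \frac{\mu(z(\theta))}{\bar g}\in[1-\delta,1+\delta]\subset[\gamma^\alpha,\gamma^{-\alpha}].$$
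The inclusion follows from Bernoulli's inequality $\gamma^\alpha\le1-(1-\gamma)\alpha$ and from $1+\delta\le(1-\delta)^{-1}$. Since $\beta_+(1+\delta)\le\beta-\alpha+\delta\le\beta-\delta$, we get $z(\theta)\in\mathcal D(\beta_+)$.

The ratio $\bar g/(\rho\mu)$ lies between $1$ and $\tau/\mu$. By (3.6) it belongs to $[\gamma^{\beta_0-\beta},1]$ if $\tau\le\mu$, and to $[1,\gamma^{\beta-\beta_0}]$ otherwise. Multiplying it by $\mu(z(\theta))/\bar g$ gives (3.5). ∎

The second lemma is the usual bound on infeasible iterates; compare [12, Lemma 3.5].

**Lemma 3.3.** *Let $z^*\in\mathcal F^*$ and $\zeta^*=\max\{1,\langle z^0,z^*\rangle/(n\tau_0)\}$. With $\psi=\tau/\tau_0$, every iterate satisfies*
$$\psi\langle z,z^0\rangle+(1-\psi)\langle z,z^*\rangle\le(1+4\kappa)(\gamma^{-1}+\zeta^*)\,n\tau .$$

*Proof.* The point $z'=\psi z^0+(1-\psi)z^*$ is nonnegative, and $Az'=Az$. Since $(x-x')(s-s')\le xs+x's'$, property (2.2) applied to $z-z'$ gives
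$$\langle z,z'\rangle\le(1+4\kappa)(x^Ts+x'^Ts').$$
Finally, $x^Ts\le n\tau/\gamma$ and $x'^Ts'=\psi^2n\tau_0+\psi(1-\psi)\langle z^0,z^*\rangle\le\zeta^*n\tau$. ∎

### 3.3. Global convergence

Fix $z^*\in\mathcal F^*$ and a vector $\Delta$ with $A\Delta=r^0$, for instance $\Delta=z^0-z^*$. The starting point enters the steplength estimate only through
$$H=\sqrt n+(1+\kappa)\,\zeta^*\,n\,\|\Delta/z^0\|_\infty . \tag{3.8}$$

**Proposition 3.4.** *There is a constant $c\ge1$, depending only on $\beta_*$ and $\gamma$, such that with $\Lambda=8c^2(1+\kappa)H$,*
$$\theta_k\ge\frac1\Lambda\,\big(\min\{1,\ c_0(1+\kappa)\alpha_k\}\big)^{1/(m+1)}\qquad\text{for all }k.$$

*Proof.* The vectors $g^i$ vanish for $i>4$. The others are combinations of $xs$ and $\tau e$ whose coefficients are bounded by an absolute constant. By (3.7),
$$\|(xs)^{-1/2}g^i\|_2=\mathcal O(\sqrt{n\tau}),\qquad \sum_i\|g^i\|_\infty=\mathcal O(n\tau).$$
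Also, $\|z^0\|_z$ is the Euclidean norm of $\lceil sx^0/\sqrt{xs},\ xs^0/\sqrt{xs}\rfloor$, so it is at most $\langle z,z^0\rangle/\sqrt{\beta_*\gamma\tau}$. Lemma 3.3 therefore gives
$$\|\psi\Delta\|_z\le\psi\,\|\Delta/z^0\|_\infty\|z^0\|_z=\mathcal O(H\sqrt\tau).$$

Put $\omega_i=\sqrt{(1+\kappa)/\tau}\,\|w^i\|_z$. Then
$$\|u^iv^j\|_2\le\|Du^i\|_2\|D^{-1}v^j\|_2\le\frac{\tau\,\omega_i\omega_j}{1+\kappa}.$$
Apply Lemma 2.1 to (3.2) with $\tilde w=\rho_i\psi\Delta$. For a suitable $c=c(\beta_*,\gamma)\ge1$ we obtain
$$\omega_i\le c\Big((1+\kappa)H+\sum_{j=1}^{i-1}\omega_j\omega_{i-j}\Big),\qquad \sum_i\|g^i\|_\infty\le cn\tau .$$
Because $\sum_{i\ge1}\Lambda^{-i}\le2/\Lambda$, the sums $S_l=\sum_{i=1}^l\omega_i\Lambda^{-i}$ satisfy
$$S_0=0,\qquad S_l\le\frac1{4c}+cS_{l-1}^2\quad(1\le l\le m).$$
By induction $S_m\le1/(2c)\le1/2$. Moreover $\Lambda^{m+1}\ge\Lambda^2\ge4c(1+\kappa)n$. Hence (3.4) yields, for $0\le\theta\le1/\Lambda$,
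$$\|E(\theta)\|_\infty\le\frac{\tau S_m^2}{1+\kappa}(\Lambda\theta)^{m+1}+cn\tau\theta^{m+1}\le\frac{\tau(\Lambda\theta)^{m+1}}{2(1+\kappa)}.$$

If $\theta_k>1/\Lambda$, there is nothing to prove. Otherwise $\theta_k\le1/8$, so $\tau_{k+1}\ge\tau/2$, and Lemma 3.2 gives $(\Lambda\theta_k)^{m+1}\ge c_0(1+\kappa)\alpha_k$. ∎

**Theorem 3.5.** *If the HLCP is sufficient and solvable and*
$$\sum_{k=0}^\infty\alpha_k^{1/(m+1)}=\infty, \tag{3.9}$$
*then $\tau_k\to0$, $\mu_k\to0$, and $r^k\to0$.*

*Proof.* We have $\tau_{j+1}\le(1-\theta_j)\tau_j$ and $c_0,\alpha_j<1$. Proposition 3.4 therefore gives
$$\log\frac{\tau_0}{\tau_k}\ge\sum_{j<k}\theta_j\ge\frac{c_0}\Lambda\sum_{j<k}\alpha_j^{1/(m+1)}. \tag{3.10}$$
Thus $\tau_k\to0$, and the rest follows from (3.6). ∎

### 3.4. Higher order convergence

In this subsection we assume (3.9), so that $\tau=\tau_k\to0$. The symbol $O(\cdot)$ refers to $k\to\infty$, with constants that may depend on anything except $k$. For positive quantities, $a\asymp a'$ means that $a=O(a')$ and $a'=O(a)$.

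We first find the sizes of the variables. Such estimates appear in [4, 15], and the argument for $\mathcal J$ follows Robinson [13]. It uses Hoffman's theorem [3] in the following form: *if $\mathcal P=\{y\ge0:Cy=d\}$ is nonempty, then there is a constant $h$ such that $\operatorname{dist}(y,\mathcal P)\le h\|Cy-d\|_2$ for all $y\ge0$.*

**Lemma 3.6.** *The iterates satisfy*
$$x_i\asymp1,\ s_i\asymp\tau\ \ (i\in\mathcal B),\qquad x_i\asymp\tau,\ s_i\asymp1\ \ (i\in\mathcal N),\qquad x_i\asymp s_i\asymp\sqrt\tau\ \ (i\in\mathcal J).$$
*In particular, $\mathcal B$ and $\mathcal N$ are disjoint.*

*Proof.* Since $x_is_i\asymp\tau$, it is enough to prove the upper bounds. Lemma 3.3 gives $\langle z,z^0\rangle=O(1)$, so the iterates are bounded. It also gives $\langle z,z^*\rangle=O(\tau)$ for each fixed $z^*\in\mathcal F^*$. This settles $\mathcal B$ and $\mathcal N$.

Let $I=I_k\subset\{1,\dots,2n\}$ select a smallest member of each pair $(x_i,s_i)$, so that $z_I=O(\sqrt\tau)$. For large $k$, the set $I_k$ is one of the finitely many sets that occur infinitely often. For each of these, the polyhedron
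$$\{y\ge0:Ay=b,\ y_I=0\}\subset\mathcal F^*$$
contains a cluster point of the iterates and so is nonempty. Hoffman's theorem gives
$$\operatorname{dist}(z,\mathcal F^*)=O(\|Az-b\|_2+\|z_I\|_2)=O(\sqrt\tau).$$
As $x_{\mathcal J}$ and $s_{\mathcal J}$ vanish on $\mathcal F^*$, the bound for $\mathcal J$ follows. ∎

The next lemma takes the place of the analyticity theorem.

**Lemma 3.7.** *Suppose that $p=2$ or $\mathcal J=\emptyset$, and put $q=\tau^{1/p}$. Then $w^i=O(q^i)$ for $1\le i\le m$, and $g^i=O(q^i)$ for all $i$.*

*Proof.* For $t>0$ let $T(t)$ be the diagonal matrix of order $2n$ that multiplies the pair $(x_i,s_i)$ by
$$(1,t^p)\ \text{ if }i\in\mathcal B,\qquad (t^p,1)\ \text{ if }i\in\mathcal N,\qquad (t,t)\ \text{ if }i\in\mathcal J .$$
Both $T(t)$ and $t^pT(t)^{-1}$ are polynomial in $t$, and $T(t)z^*=z^*$ for $z^*\in\mathcal F^*$. Since $T(t)$ multiplies every product $x_is_i$ by $t^p$, the matrix $AT(t)$ satisfies (2.2) with the same $\kappa$. The orthogonal projector onto its row space is
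$$\Pi(t)=T(t)A^T\big(AT(t)^2A^T\big)^{-1}AT(t).$$
Its entries are rational functions of $t$, independent of $k$, and bounded by $1$ in absolute value on $(0,\infty)$. They therefore have no pole in $[0,\infty)$. Consequently each derivative of $\Pi$ is bounded on $(0,\tau_0^{1/p}]$.

Substitute $\theta=1-t/q$, so that $\rho(\theta)\tau=t^p$. The definition of $g$, together with (3.3) and (3.6), gives
$$g(\theta)=t^pP(t),\qquad Az(\theta)=b+t^pr^0/\tau_0=AT(t)f(t),$$
where
$$P(t)=\frac{xs}\tau+\sigma(\tau-t^p)\Big(e-\frac{xs}\tau\Big),\qquad f(t)=z^*+t^pT(t)^{-1}\frac{z^0-z^*}{\tau_0}.$$
Both $P$ and $f$ are polynomials with coefficients $O(1)$, because $\sigma\le1$ and $xs=O(\tau)$. The rescaled search curve
$$\hat z(t)=\lceil\hat x(t),\hat s(t)\rfloor=T(t)^{-1}z(1-t/q)$$
thus satisfies
$$\hat x(t)\hat s(t)=P(t)+t^{-p}E(1-t/q),\qquad \Pi(t)\hat z(t)=\Pi(t)f(t). \tag{3.11}$$
By (3.4), the term containing $E$ and its first $m$ derivatives vanish at $t=q$.

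We claim that $\hat z^{(i)}(q)=O(1)$ for $0\le i\le m$. By Lemma 3.6, every component of $\hat z(q)$ is $\asymp1$. This covers $i=0$, and it shows that $\|\cdot\|_{\hat z(q)}$ is equivalent to the Euclidean norm uniformly in $k$.

Let $1\le i\le m$ and assume the claim for lower orders. Differentiate (3.11) $i$ times at $t=q$. By Leibniz's rule,
$$\hat s(q)\hat x^{(i)}(q)+\hat x(q)\hat s^{(i)}(q)=O(1),\qquad \Pi(q)\hat z^{(i)}(q)=O(1).$$
Apply Lemma 2.1 to the matrix $AT(q)$ at the point $\hat z(q)$, with $w=\hat z^{(i)}(q)$ and $\tilde w=\Pi(q)w$. This gives $\hat z^{(i)}(q)=O(1)$ and proves the claim.

Returning to the variable $\theta$, we conclude that
$$w^i=\frac{(-q)^i}{i!}(T\hat z)^{(i)}(q)=O(q^i),\qquad g^i=\frac{(-q)^i}{i!}(t^pP)^{(i)}(q)=O(q^i).\qquad∎$$

The Q-order of a positive null sequence $(a_k)$ is $\mathcal Q(a_k)=\liminf\,(\log a_{k+1}/\log a_k)$. For a convergent sequence of vectors, it is the Q-order of the distances to the limit.

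**Theorem 3.8.** *Let the HLCP be sufficient and solvable. Suppose that either $\vartheta=1$, or $\vartheta=0$ and the problem is nondegenerate. Assume (3.9) and*
$$\lim_{k\to\infty}\frac{\log\alpha_k}{\sum_{j<k}\alpha_j^{1/(m+1)}}=0. \tag{3.12}$$
*Then $(z^k)$ converges Q-superlinearly to a maximal complementarity solution. The sequences $(\mu_k)$, $(\tau_k)$, and $(r^k)$ converge Q-superlinearly to zero, and*
$$\mathcal Q(z^k)=\mathcal Q(\mu_k)=\mathcal Q(\tau_k)=\mathcal Q(r^k)\ge\frac{m+1}{1+\vartheta}.$$
*If $r^0=0$, the residuals vanish identically and are omitted from the statement.*

*Proof.* By (3.4) and Lemma 3.7, $E(\theta)=O(q^{m+1})$ uniformly on $[0,1]$. Lemma 3.2 gives
$$\tau_{k+1}=O\big(\tau_k^{(m+1)/p}/\alpha_k\big).$$
By (3.10) and (3.12), $\log\alpha_k/\log\tau_k\to0$. Hence $\mathcal Q(\tau_k)\ge(m+1)/p>1$, and $\tau_{k+1}/\tau_k\to0$. By (3.6), the sequences $(\mu_k)$ and $(r^k)$ have the same Q-order as $(\tau_k)$.

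Put $\ell=1$ if $\mathcal J=\emptyset$, and $\ell=1/2$ otherwise. We claim that $w^i=O(\tau^\ell)$ for every $i$. Lemma 3.7 gives this directly unless $\mathcal J=\emptyset$, $p=2$, and $i=1$. In that case (3.2) shows that $w^1$ is twice the first direction obtained with $p=1$ from the same $z,\tau,\sigma$. That direction is $O(\tau)$, because the proof of Lemma 3.7 uses only (3.6), (3.7), and Lemma 3.6, however the iterates were generated.

It follows that $z^{k+1}-z^k=O(\tau_k^\ell)$. Since $\tau_{k+1}/\tau_k\to0$, the iterates converge to some $\bar z\in\mathcal F^*$, and $z^k-\bar z=O(\tau_k^\ell)$. By Lemma 3.6, $\bar z$ is a maximal complementarity solution. By the same lemma some fixed component of $z^k$ is $\asymp\tau_k^\ell$, and that component of $\bar z$ is zero. Thus $\|z^k-\bar z\|_2\asymp\tau_k^\ell$, which gives $\mathcal Q(z^k)=\mathcal Q(\tau_k)$. ∎

### 3.5. Polynomial complexity

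As in [11, 12], fix $0<\nu\le1$ and take
$$\alpha_k=\frac{\nu(\beta_0-\beta_*)}{(\exp(1)+k+1)\log^{1+\nu}(\exp(1)+k+1)}. \tag{3.13}$$
Condition (3.1) holds by comparison with $\int_{\exp(1)}^\infty dt/(t\log^{1+\nu}t)=1/\nu$. The sum $\sum_{j<k}\alpha_j^{1/(m+1)}$ is at least $k\sqrt{\alpha_k}$, so it grows at least like $\sqrt k/\log k$, while $|\log\alpha_k|$ grows like $\log k$. Hence (3.9) and (3.12) hold too.

For $\epsilon>0$ let $K_\epsilon$ be the least $K$ such that $\max\{n\mu_k,\|r^k\|_2\}\le\epsilon$ for all $k\ge K$. Put
$$L=\log\frac{\max\{n\mu_0,\|r^0\|_2\}}{\epsilon}.$$

**Theorem 3.9.** *Let the HLCP be sufficient and solvable, let $(\alpha_k)$ be given by (3.13), and let $L\ge\max\{(\beta_0-\beta_*)|\log\gamma|,\ \exp(1)\}$. Then, for every starting point $z^0\in\mathcal D(\beta_0)$,*
$$K_\epsilon\le\Big\lceil M^{\frac{m+1}m}(\log M)^{\frac{1+\nu}m}\Big\rceil,\qquad\text{where}\quad M=\mathcal O\Big((1+\kappa)^{1-\frac1{m+1}}HL\Big). \tag{3.14}$$

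*Proof.* Put $c_1=c_0\nu(\beta_0-\beta_*)/12<1$ and
$$M=8c_1^{-1/2}(1+\kappa)^{-1/(m+1)}\Lambda L .$$
Let $K$ be the bound in (3.14). Since $\Lambda\ge8(1+\kappa)$, we have $M\ge64$ and $3\le K\le M^4$. We also have
$$K\ge M^{\frac{m+1}m}\ge2\Lambda L\Big(\frac{2\Lambda L}{1+\kappa}\Big)^{1/m}\ge2\Lambda L .$$

For $k<K$ we have $\exp(1)+k+1\le3K\le K^2$, so $c_0\alpha_k\ge c_1/(K\log^{1+\nu}K)$. Using $\log K\le4\log M$ and $m\ge1$, we get
$$K^{m+1}c_0(1+\kappa)\alpha_k\ge\frac{c_1(1+\kappa)K^m}{\log^{1+\nu}K}\ge\frac{c_1}{16}(1+\kappa)M^{m+1}\ge(2\Lambda L)^{m+1}.$$

By the last two displays and Proposition 3.4, $\theta_k\ge2L/K$ for all $k<K$. Hence $\tau_k\le\tau_0\exp(-2L)$ for $k\ge K$, by (3.10). Since $\gamma^{\beta_*-\beta_0}\le\exp(L)$, the relations (3.6) give $K_\epsilon\le K$. ∎

Two kinds of starting points are singled out in [12]. We call $z^0$ *large*, and set $\chi=1$, if $z^0\ge z^*$ for some $z^*\in\mathcal F^*$. We call it *almost feasible*, and set $\chi=0$, if for some $z^*\in\mathcal F^*$
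$$\min\{\|\Delta\|_{z^0}:A\Delta=r^0\}\le\frac1{\zeta^*(1+\kappa)\sqrt n}. \tag{3.15}$$

**Corollary 3.10.** *In Theorem 3.9 let $z^0$ be large or almost feasible, and put $G=(1+\kappa)^{1+\chi-\frac1{m+1}}$. If $\chi=0$ and $r^0\ne0$, allow the constants below to depend also on a positive lower bound for $\mu_0$. Then (3.14) holds with*
$$M=\mathcal O\big(G\,n^{\frac{1+\chi}2}L\big).$$
*If $m\ge\log n$, then*
$$K_\epsilon=\mathcal O\Big(\big(\log(GL)\big)^{\frac{1+\nu}m}(GL)^{\frac{m+1}m}\,n^{\frac{1+\chi}2}\Big).$$
*If $m\ge\max\{\log n,L,2\}$, then*
$$K_\epsilon=\mathcal O\Big(\Big(1+\frac{\log(1+\kappa)}m\Big)(1+\kappa)^{1+\chi+\frac\chi m}\,n^{\frac{1+\chi}2}L\Big).$$

*Proof.* For a large starting point take $\Delta=z^0-z^*$. Then $\|\Delta/z^0\|_\infty\le1$ and $\zeta^*\le2$, so $H\le3(1+\kappa)n$.

For an almost feasible one take the minimizer in (3.15). Since $\|\Delta\|_{z^0}\ge\sqrt{\beta_0\mu_0}\,\|\Delta/z^0\|_\infty$, we get $H\le(1+(\beta_0\mu_0)^{-1/2})\sqrt n$. If $r^0=0$, then $H=\sqrt n$. This proves the bound on $M$.

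If $m\ge\log n$, then $n^{1/m}\le\exp(1)$ and $\log M=\mathcal O(m\log(GL))$. Since $m^{2/m}$ is bounded, the first bound on $K_\epsilon$ follows. If also $m\ge\max\{L,2\}$, then
$$L^{1/m}\le2,\qquad \frac{1+\nu}m\le1,\qquad \log(GL)\le2m\Big(1+\frac{\log(1+\kappa)}m\Big).$$
These inequalities and $G^{(m+1)/m}=(1+\kappa)^{1+\chi+\chi/m}$ give the second bound. ∎

*Remark.* These are the bounds of [12, Theorem 3.12 and Corollary 3.13]. The factor $\mu_0^{-1/2}$ also occurs in the proof of [12, Lemma 3.7], where it is absorbed into the $\mathcal O$ symbol. We state the dependence because it cannot be removed.

To see this, take $n=m=1$, $\vartheta=\sigma=0$, $Q=1$, $R=0$, $b=1/N$, and $x^0=s^0=1/N^2$ with $N$ large. Then $\kappa=0$, $\zeta^*=N$, and (3.15) holds. Positivity of $s(\theta)=s(1-\theta-\theta u^1/x)$ forces $x^{k+1}<2x^k$. For any fixed admissible $L$ we have $\epsilon<1/(2N)$, so $K_\epsilon\ge\log_2(N/2)$, which is unbounded in $N$.

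## 4. Conclusions

For solvable sufficient LCPs, we have derived the global convergence, the Q-order, and the iteration bounds of the Potra–Stoer methods from the single steplength inequality of Lemma 3.2. The truncation error in that inequality is estimated twice, both times by induction with Lemma 2.1. In the original variables the induction gives the complexity. In the rescaled variables it gives the Q-order, because the projector that describes the rescaled constraints is bounded and rational.
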